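# Removing smooth noise from a sample: the sharp cost for supersmooth densities on an interval

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Bernoulli factory; deconvolution; exact simulation; Le Cam deficiency; smooth noise; supersmooth densities.

**Abstract:** We ask how many noisy observations are needed to produce $n$ clean ones. The density $f$ lies in a known supersmooth class with parameters $\alpha,r$ and is bounded below on a compact interval $I$. The known characteristic function of the noise has no zeros and is equivalent to $b_0u^{-s}$, with $s>1/2$. We construct a sequential procedure whose output has *exactly* the law of $n$ clean observations censored outside $I$. The number of observations it reads is, in probability, equivalent to
$$|b_0|^{-2}\,\max_I (f^Y/f)\;n\,\{\log n/(2\alpha)\}^{2s/r},$$
where $f^Y$ is the density of the data. Under a derivative condition on the noise, this constant is optimal at every point of a dense subclass, even if a vanishing total variation error is allowed. The Le Cam deficiency then jumps from 1 to 0 at the worst-case value of the constant. On Sobolev classes of order $\beta>5/2$, by contrast, exactness costs a power of $n$. For uncensored observations with tails of order $|x|^{-\nu}$, regular noise and $r<2s$, the cost is of order $n^{\nu/(\nu-1)}(\log n)^{(2s+1)/r}$.

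**Résumé :** Pour une classe connue de densités super régulières minorées sur un intervalle, et un bruit régulier connu vérifiant les conditions ci-dessous, nous simulons exactement $n$ observations non bruitées, censurées hors de cet intervalle. Le nombre d'observations utilisées est asymptotiquement optimal, constante comprise, sur une sous-classe dense.

## 1. INTRODUCTION

Consider a stream of observations $Y_i=X_i+\varepsilon_i$, $i\ge1$. The two sequences are independent and i.i.d., with unknown density $f$ and known density $f^\varepsilon$ respectively. Write $f^Y=f*f^\varepsilon$, $\Phi^g(u)=\int e^{-iux}g(x)dx$ and
$$\|g\|_a^2=\frac1{2\pi}\int|\Phi^g(u)|^2a(u)^2du .$$
Our main case is the supersmooth weight $a(u)=\exp(\alpha|u|^r)$, with $\alpha,r>0$. For comparison we also use the Sobolev weight $a(u)=(1+u^2)^{\beta/2}$, with $\beta>5/2$. Given a compact interval $I$ of positive length and $L,\delta>0$, let
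$$\mathcal F=\{f\text{ density}:\ \|f\|_a^2\le L,\ f\ge\delta\text{ on }I\}.\tag1$$
We suppose that some density satisfies both constraints strictly.

The noise is ordinary smooth. Its characteristic function $\Phi^\varepsilon$ always satisfies (N1) below. The other two conditions are assumed only where stated.

* **(N1)** $\Phi^\varepsilon$ has no zeros and $u^s\Phi^\varepsilon(u)\to b_0\in\mathbb C\setminus\{0\}$ as $u\to+\infty$, for some $s>1/2$. We put $b=|b_0|$.
* **(N2)** $\Phi^\varepsilon$ is continuously differentiable for large $u$, and $u^s(\Phi^\varepsilon)'(u)\to0$.
* **(N3)** $\Phi^\varepsilon$ is infinitely differentiable and $|(\Phi^\varepsilon)^{(j)}(u)|\le C_j(1+|u|)^{-s-j}$ for all $j\ge0$.

Laplace noise and gamma noise with shape above $1/2$ satisfy all three.

Put $X^I=X$ if $X\in I$, and $X^I=\star$ otherwise. Let $P_f^n$ be the law of $(X_1^I,\dots,X_n^I)$.

**Definition 1.** A *sampler* is a randomized procedure that reads $Y_1,Y_2,\dots$, stops at an almost surely finite time $\tau_n$, and returns $X^*=(X_1^*,\dots,X_n^*)$. It is *exact* if $X^*$ has law $P_f^n$ for every $f\in\mathcal F$. A sequence of samplers is *asymptotically exact* if the total variation distance between these two laws tends to 0, uniformly over $\mathcal F$.

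**Definition 2.** The *deficiency* $\Delta(N,n)$ is the infimum, over samplers with $\tau_n\le N$, of the supremum of this distance over $\mathcal F$ (Le Cam 1964).

Any estimator, test or confidence set designed for $X_1^I,\dots,X_n^I$ can be applied to the output of an exact sampler, and it keeps its finite-sample distribution. The stopping time therefore measures the price of the noise for all decision problems at once.

So far this price has been studied one loss function at a time. Carroll & Hall (1988) and Fan (1991) obtained the rates for densities of finite smoothness. Pensky & Vidakovic (1999) and Butucea (2004) showed that a supersmooth density with ordinary smooth noise is a much more favourable case. The squared risk $(\log n)^{(2s+1)/r}/n$ is then attained, against $(\log n)^{1/r}/n$ without noise. Butucea & Tsybakov (2008) found exact constants when the noise is supersmooth and the bias dominates.

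Our starting point is Butucea (2004). We show that the logarithmic price found there is enough to remove the noise from the sample itself, on $I$. For the supersmooth weight, set
$$M_n=\frac n{b^2}\Big(\frac{\log n}{2\alpha}\Big)^{2s/r},\qquad \kappa(f)=\max_{x\in I}\frac{f^Y(x)}{f(x)},\qquad \kappa^*=\sup_{\mathcal F}\kappa .$$
Theorem 1 gives exact samplers with $\tau_n/M_n\to\kappa(f)$ in probability. Under (N2), Theorem 3 shows that no asymptotically exact samplers do better at any point of a dense subclass, and that the deficiency jumps from 1 to 0 at $N=\kappa^*M_n$. Exactness is thus free to first order. The usual guarantee for resampling from a kernel estimate requires $n$ times its risk to vanish, which costs an extra factor $(\log n)^{1/r}$ and gives only approximate samples.

Two further results mark the limits of this phenomenon.

* For the Sobolev weight, under (N2), the costs of exact and asymptotically exact sampling are of orders $n^{1+2s/(2\beta-1)}$ and $n^{1+s/\beta}$ (Corollary 1 and Theorem 4). Matching the classical estimation rates would take only $n^{1+2s/(2\beta+1)}$ observations.
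* Censoring cannot simply be dropped. For supersmooth densities with tails of order $|x|^{-\nu}$, under (N3) and $r<2s$, complete observations cost $n^{\nu/(\nu-1)}(\log n)^{(2s+1)/r}$ (Theorems 2 and 5).

We know of no earlier determination of these costs, but several ingredients are borrowed. Exact simulation from an unknown source is the subject of Bernoulli factories (Keane & O'Brien 1994; Nacu & Peres 2005; Koskela et al. 2025), and Lemma 1 is a form of the Keane–O'Brien argument. Localization by a pilot, followed by a Gaussian comparison, comes from asymptotic equivalence theory (Nussbaum 1996). Axelrod et al. (2024) generate approximate samples through sufficient statistics and bound deficiencies by differences of Bayes risks. Lou, Bresler & Pananjady (2024) give reductions between location models with a single observation.

Our main new step is to replace a total variation approximation by a pointwise domination, valid for all $f$ and all samples, with no loss in the constant. The procedure uses the parameters of the class, and we make no claim about its computing time.

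Section 2 constructs the samplers and Section 3 proves the lower bounds.

## 2. OPTIMAL SAMPLING PROCEDURE

**Theorem 1.** *For the supersmooth weight there are exact samplers such that, for every $\eta>0$,*
$$\sup_{f\in\mathcal F}P_f\big(|\tau_n/M_n-\kappa(f)|>\eta\big)\to0 .$$

This follows from the next statement, with $2\alpha U^r=\log n+\sqrt{\log n}$. Put $k=\lceil\log n\rceil$ for the supersmooth weight and $k=\lceil\beta\rceil$ for the Sobolev weight.

**Proposition 1.** *Let $U=U_n\to\infty$ satisfy $a(U)\le n$ and $U\le n^{c_*}$ for some $c_*<1/4$. Put $d=k\lceil U\rceil$, $M=nU^{2s}/b^2$ and $\epsilon_n=\sqrt n/a(U)$.*

1. *If $d\epsilon_n^2\to0$, there are exact samplers with $\tau_n/M-\kappa(f)\to0$ in probability, uniformly over $\mathcal F$.*
2. *If $\epsilon_n\to0$, there are asymptotically exact samplers with the same property.*

PROOF. Fix $\eta\in(0,1/2)$ and take $n$ large. Constants may depend on $\eta$. All bounds are uniform in $f$ and in the pilot $f_0$ chosen below.

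Densities in $\mathcal F$ are uniformly bounded and Lipschitz, and so are the densities $f^Y$. Hence the density $p_f$ of $X^I$, with respect to Lebesgue measure on $I$ plus a unit mass at $\star$, lies between two positive constants. For $h=f-f_0$ we have $\|h\|_\infty\le C\|h\|_2^{1/2}$. Since $f^\varepsilon\in\mathbb L_2$, we also have $\|h*f^\varepsilon\|_\infty\le C\|h\|_2$.

Choose $R=R_n$ with $R^2/d\to\infty$ and $R^2\le d\log n$. In case 1, require also $R\epsilon_n\to0$. Put
$$\lambda=k^2\sqrt{U/n}\,\log n,\qquad t_n=(R\sqrt d/n)^{1/2}.$$
Then $\lambda R^3\to0$ and $\sqrt d\ll\sqrt n\,t_n\ll R$. We first build a procedure that is allowed to fail.

*Step 1: the pilot.* From the first $N_0=\lceil\eta M\rceil$ observations, compute the kernel estimator $\hat f$ of Butucea (2004). Its Fourier transform is the empirical characteristic function multiplied by $1_{[-U,U]}/\Phi^\varepsilon$. By Plancherel's formula,
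$$E_f\|\hat f-f\|_2^2\le L/a(U)^2+CU^{2s+1}/N_0\le CU/n.$$
Let $f_0$ be the first element of a fixed $\mathbb L_2$-dense sequence in $\mathcal F$ such that $\|\hat f-f_0\|_2\le t_n$. The procedure fails if there is none.

Below, events involving $h=f-f_0$ include the existence of $f_0$. For each fixed $\xi>0$,
$$P_f(\|h\|_2\le2t_n)\to1,\qquad P_f(\|h\|_2>\lambda R)\le e^{-cR^2\log^2n},\qquad P_f(\|h\|_2>\xi)\le e^{-c_\xi N_0}.\tag2$$
The first bound is Markov's inequality. For the second, the bounded differences inequality gives
$$P_f\big(\|\hat f-f\|_2>C\sqrt{U/n}+t\big)\le e^{-cnt^2/U}.$$
For the third, fix $U_0$ with $2\sqrt L/a(U_0)\le\xi/2$. On the event in question, the part of $\hat f-f$ with frequencies in $[-U_0,U_0]$ has norm at least $\xi/2-t_n$. Apply the same inequality to that part.

In Steps 2 to 5 we condition on $f_0$.

*Step 2: reduction to dimension $d$.* For $v\in\mathbb L_2(I)$, define
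$$\Lambda v=v/f_0\ \text{ on }I,\qquad \Lambda v(\star)=-\frac{\int_Iv}{p_{f_0}(\star)},\qquad \langle v,v'\rangle_0=E_{f_0}[\Lambda v\,\Lambda v'].$$
The norm $\|\cdot\|_0$ is uniformly equivalent to that of $\mathbb L_2(I)$. Moreover, $p_f/p_{f_0}=1+\Lambda h$ and $E_f\Lambda v=\langle v,h\rangle_0$.

Divide $I$ into $\lceil U\rceil$ equal cells. Let $\mathcal H$ be the Hilbert space of functions that are in $H^1$ on each cell, with norm
$$\|v\|_*^2=\sum_J\int_J\{v^2+U^{-2}(v')^2\}.$$
On a cell $J$, $\sup_Jv^2$ is at most $CU$ times the corresponding term of this sum.

Let $V\subset\mathcal H$ consist of the piecewise polynomials of degree less than $k$. Markov's inequality for polynomials in $\mathbb L_2$ gives $\|v\|_*\le Ck^2\|v\|_0$ on $V$. We identify $(V,\|\cdot\|_0)$ with Euclidean $\mathbb R^d$, and denote by $\Pi$ the orthogonal projection onto $V$.

Let $\chi$ be the cutoff function of Lemma 2 below. Define $g_U$ by $\Phi^{g_U}=\chi(\cdot/U)\Phi^g$, and set $m=\sqrt n\,\Pi h_U$. Then
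$$|m|\le C\sqrt n\|h\|_2,\qquad \|h-m/\sqrt n\|_*\le C/a(U),\qquad \sup|\Lambda h|\le C\lambda(|m|+1).\tag3$$
The first bound is clear, and the third follows from the second. For the second, Plancherel's formula gives $\|h-h_U\|_*\le C/a(U)$. Taylor's formula on each cell provides $v\in V$ with
$$\|h_U-\Pi h_U\|_*\le Ck^2\|h_U-v\|_*\le \frac{k^2C^k}{(k-1)!}\,U^{-k}\|h_U^{(k)}\|_2 .$$
The spectrum of $h_U$ lies in $[-2U,2U]$. So the right side is $o(1/n)$ for the supersmooth weight and $O(U^{-\beta})$ for the Sobolev weight.

*Step 3: typical samples.* Define $\phi(x)\in V$ by $\phi(x)\cdot v=\Lambda v(x)$, so that $|\phi|\le Ck^2\sqrt U$. For a sample $x=(x_1,\dots,x_n)$, put $S=n^{-1/2}\sum_i\phi(x_i)$. Let $\mathcal T$ be the set of samples such that
$$|S|\le R,\qquad \Big\|\frac1n\sum_i\phi(x_i)\phi(x_i)^\top-\mathrm{Id}\Big\|\le\lambda R$$
and, for all $v\in\mathcal H$,
$$\Big|\sum_i\Lambda v(x_i)\Big|\le R\sqrt n\,\|v\|_*,\qquad \sum_i\{\Lambda v(x_i)\}^2\le C_0n\|v\|_*^2 .$$
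For a large constant $C_0$,
$$P_f^n(\mathcal T)\to1\quad\text{uniformly over }\|h\|_2\le2t_n.\tag4$$
We check the four conditions in turn.

* The mean of $S$ has norm $O(\sqrt n\,t_n)=o(R)$, and its total variance is $O(d)$.
* The mean of the matrix is within $\sup|\Lambda h|=o(\lambda R)$ of $\mathrm{Id}$. Its variance in Hilbert–Schmidt norm is at most $Ck^4Ud/n=o(\lambda^2R^2)$.
* As an element of the dual of $\mathcal H$, the functional $v\mapsto\sum_i\Lambda v(x_i)$ has mean of norm $O(nt_n)$ and variance $O(nU)$.
* The last condition holds when every cell contains at most $Cn/U$ points. By Chebyshev's inequality, this fails with probability $O(U^2/n)$.

Let $\mathcal L=\prod_i\{1+\Lambda h(x_i)\}$ be the likelihood ratio of $P_f^n$ to $P_{f_0}^n$. Its factors lie between two positive constants. Expanding the logarithm and using (3), we obtain on $\mathcal T$
$$\log\mathcal L=m\cdot S-\tfrac12\{|m|+O(\epsilon_n)\}^2\{1+O(\lambda R+\sup|\Lambda h|)\}+O(R\epsilon_n).\tag5$$
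In case 1, for every fixed $A$, it follows that
$$\log\mathcal L=m\cdot S-|m|^2/2+o(1)\quad\text{on }\mathcal T,\ \text{ if }|m|\le AR.\tag6$$

*Step 4: a nearly Gaussian statistic.* Let $\Phi^K=\chi(\cdot/U)/\Phi^\varepsilon$. Read $N_1=\lceil(\kappa(f_0)+2\eta)M\rceil$ new observations and form
$$T=\frac{\sqrt n}{N_1}\sum_i\Pi\{K(\cdot-Y_i)-(f_0)_U\}.$$
Then $E_fT=m$. Since $\|K\|_2\le CU^{s+1/2}$, the centered summands have norm at most $Cn^{-1/2}U^{1/2-s}=o(n^{-1/2})$.

Let $\Sigma_f$ be the covariance of $T$. For a unit vector $v$, the function $y\mapsto\langle K(\cdot-y),v\rangle_0$ has $\mathbb L_2$ norm at most $CU^s$. Its variances under $f^Y$ and $f_0^Y$ therefore differ by at most $CU^{2s}\|h\|_2$. Hence
$$\|\Sigma_f-\Sigma_{f_0}\|\le C\|h\|_2.\tag7$$
Define $\rho\in(1/2,1)$ by $2\rho-1=(\kappa^*+\eta)/(\kappa^*+2\eta)$. Lemma 2 gives $\Sigma_{f_0}\preceq(2\rho-1)\mathrm{Id}$. Put $W=T+G$, where $G$ is an independent centered Gaussian vector with covariance $\rho\,\mathrm{Id}-\Sigma_{f_0}\succeq(1-\rho)\mathrm{Id}$.

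*Step 5: the output.* Let $\gamma_\sigma$ be the density of $N(0,\sigma\,\mathrm{Id})$. Return a sample drawn from the following sub-probability density with respect to $P_{f_0}^n$:
$$q(x\mid W)=(1-\eta)\,1_{\{|W|\le2R\}}\,1_{\mathcal T}(x)\,\frac{\gamma_{1-\rho}(S-W)}{\gamma_1(S)}.$$
With the remaining probability, the procedure fails.

To see that the mass is at most one, use the identity
$$\frac{\gamma_{1-\rho}(S-w)}{\gamma_1(S)}=\frac{\gamma_{(1-\rho)/\rho}(w/\rho-S)}{\gamma_{1/\rho}(w/\rho)} .$$
Under $P_{f_0}^n$, the mean of the numerator on the right is the density at $w/\rho$ of $S$ plus an independent Gaussian vector. By Lemma 3, it equals $1+o(1)$ times the denominator when $|w|\le2R$.

Note that $q\le(1-\rho)^{-d/2}e^{R^2/2}\le e^{R^2}$. Put $\bar q(x)=E_f[q(x\mid W)\mid f_0]$.

Suppose that $|m|\le AR$ and $\|h\|_2\le\lambda R$. By (7) and Lemma 3, the density of $W$ is $(1+o(1))\gamma_\rho(w-m)$ on $|w|\le2R$. Multiplying the Gaussian densities, we find on $\mathcal T$
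$$\bar q(x)=(1-\eta+o(1))\,e^{m\cdot S-|m|^2/2}\,\Pr(|W'|\le2R),\tag8$$
where $W'\sim N(\rho S+(1-\rho)m,\ \rho(1-\rho)\mathrm{Id})$. The last factor is $1-o(1)$ if $|m|\le R$, because $d=o(R^2)$.

*Step 6: domination in case 1.* Let $p_f^n$ be the density of $P_f^n$, and let $Q_f$ be the unconditional sub-density of the output. Then $Q_f(x)/p_f^n(x)=E_f[\bar q(x)/\mathcal L(x)]$, where the expectation is over the pilot. We claim that
$$Q_f(x)\le(1-\eta/2)\,p_f^n(x)\qquad\text{for all $x$ and all }f\in\mathcal F.\tag9$$
Fix $\rho<\rho_1<\rho_2<1$, then a small $\xi$, then a large $A$. Only pilots for which $x\in\mathcal T$ contribute, and we split them into four groups.

(a) *$\|h\|_2>\xi$.* Here $\bar q/\mathcal L\le e^{R^2}C^n$. Since $N_0/n\to\infty$ and $R^2=o(n)$, the contribution is $o(1)$ by (2).

(b) *$\|h\|_2\le\xi$ and $|m|>AR$.* By (7), $W$ has variance at most $\rho+C\xi$ in the direction of $m$. Its non-Gaussian summands are $o(n^{-1/2})$, while $|m|\le C\sqrt n$. The Chernoff–Bernstein bound thus gives
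$$P_f(|W|\le2R\mid f_0)\le\exp\{-(|m|-2R)^2/(2\rho_1)\}.$$
By (5), $\log\mathcal L\ge-|m|R-|m|^2/(2\rho_2)-1$. Consequently, for $A$ large,
$$\frac{\bar q}{\mathcal L}\le\exp\Big\{R^2+1+|m|R+\frac{|m|^2}{2\rho_2}-\frac{(|m|-2R)^2}{2\rho_1}\Big\}\le e^{-R^2}.$$

(c) *$\lambda R<\|h\|_2\le\xi$ and $|m|\le AR$.* By (6), $\bar q/\mathcal L\le e^{CR^2}$. The contribution is $o(1)$ by (2).

(d) *$\|h\|_2\le\lambda R$ and $|m|\le AR$.* By (6) and (8), $\bar q/\mathcal L\le1-\eta+o(1)$.

This proves (9). When $\|h\|_2\le2t_n$ we have $|m|=o(R)$, and $\bar q/\mathcal L=1-\eta+o(1)$ on $\mathcal T$. By (2) and (4), the procedure therefore fails with probability at most $\eta+o(1)$.

*Step 7: completion.* Consider case 1. The probability of failure is the total mass of $p_f^n-Q_f$. For fixed $n$, (9) shows that this function lies between two positive constants.

It is also estimable in the sense of Lemma 1. Indeed, $p_f^n(x)$ is a product of estimable functions, and $Q_f(x)$ is the mean of a bounded statistic of boundedly many observations.

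After a failure, we run rejection sampling on fresh data. Propose $x$ from the normalized dominating measure and, using Lemma 1, accept it with probability $\{p_f^n(x)-Q_f(x)\}/C_n$, where $C_n$ is a large constant. The overall output has density $Q_f+(p_f^n-Q_f)=p_f^n$, so the sampler is exact.

In case 2, return $(\star,\dots,\star)$ after a failure. Suppose that $\|h\|_2\le2t_n$, and let $\tilde P$ have density $p_{f_0}(1+\Lambda m/\sqrt n)$. Expansion (6) holds for the likelihood ratio of $\tilde P^n$, since the terms in $\epsilon_n$ are now absent. By (3), the $\chi^2$ distance between $\tilde P$ and $P_f^1$ is $o(1/n)$. Together with (4) and (8), this shows that the failure probability and the total variation error are both at most $\eta+o(1)$.

In both cases, with probability at least $1-\eta-o(1)$,
$$\tau_n=N_0+N_1=\{\kappa(f)+3\eta+o(1)\}M.$$
Now let $\eta\to0$ slowly with $n$. For the finitely many small $n$, use the rejection step alone, with $Q_f=0$. □

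REMARK 1. The limit in (N1) is used only in Lemma 2. Suppose instead that $f^\varepsilon\in\mathbb L_2$ and $|\Phi^\varepsilon(u)|\ge b(1+u^2)^{-s/2}$ for all $u$. Lemma 2 then holds with a large constant in place of $\kappa$. For the supersmooth weight, we still obtain exact samplers with $\tau_n=O_P(n(\log n)^{2s/r})$.

**Corollary 1.** *Take the Sobolev weight with $\beta>5/2$, and let $\omega_n\to\infty$. With probability tending to one uniformly over $\mathcal F$, some exact samplers stop before $\omega_nn^{1+2s/(2\beta-1)}$, and some asymptotically exact samplers stop before $\omega_nn^{1+s/\beta}$.*

To see this, take $U$ equal to a slowly growing multiple of $n^{1/(2\beta-1)}$ and of $n^{1/(2\beta)}$ respectively.

We now turn to complete observations. For the supersmooth weight, $\nu>1$ and $0<c_1<c_2$, put
$$H(x)=(1+|x|)^{-\nu},\qquad \mathcal F_\nu=\{f\text{ density}:\|f\|_a^2\le L,\ c_1H\le f\le c_2H\},$$
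$$D_n=n^{\nu/(\nu-1)}(\log n)^{(2s+1)/r}.$$
For this class, Definitions 1 and 2 are understood with $X_i$ in place of $X_i^I$. We shall use the inequality $H(x)\le H(y)(1+|x-y|)^\nu$. Under (N3) the noise has all moments, so $f^Y\asymp H$ uniformly over $\mathcal F_\nu$.

**Theorem 2.** *Assume (N3). For every $\omega_n\to\infty$, there are exact samplers of complete observations on $\mathcal F_\nu$ such that $\sup_fP_f(\tau_n>\omega_nD_n)\to0$.*

PROOF. We may assume $\omega_n\le\log n$. Put $\omega=\omega_n^{1/3}$ and $z_n=\omega n^{1/(\nu-1)}$. Take $U=(A_0\log n)^{1/r}$, with $A_0$ so large that $\|f-f_U\|_\infty\le n^{-3}z_n^{-\nu}$ on the class.

Let $K$ be as in Step 4. Each derivative of $\Phi^K$ is $O(U^s)$, so
$$\|K\|_\infty\le CU^{s+1},\qquad \int K^2(z)(1+|z|)^\nu dz\le CU^{2s+1}.$$
It follows that $E_fK^2(x-Y)\le CU^{2s+1}H(x)$.

Propose points $x$ with density proportional to $H$, and accept each with probability $\pi=f(x)/\{2c_2H(x)\}$, which lies in $[c,1/2]$. The expected number of proposals is $O(n)$. It remains to simulate the acceptance coins.

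If $1+|x|>z_n$, use Lemma 1. Otherwise put $A_x=\omega\{z_n/(1+|x|)\}^{1/2}$ and $N_x=\lceil A_xU^{2s+1}/H(x)\rceil$. Let $Z$ be the kernel estimate of $\pi$ from $N_x$ fresh observations, clipped to $[0,1]$. Bernstein's inequality gives
$$|E_fZ-\pi|\le e_x:=Ce^{-cA_x}+n^{-2}.$$
For a large constant $C'$, we can therefore write $\pi=(1-C'e_x)E_fZ+C'e_x\pi'$, where $\pi'\in[c/2,3/4]$ is estimable. With probability $1-C'e_x$, toss a coin of bias $Z$. Otherwise apply Lemma 1 to $\pi'$. The resulting sampler is exact.

The expected number of observations spent on the coins $Z$ is at most
$$Cn\int_{1+|x|\le z_n}N_xH(x)\,dx\le C\omega^2D_n.$$
The expected number of calls to Lemma 1 is at most
$$C\omega^{1-\nu}\Big(1+\int_0^1t^{-\nu}e^{-c\omega/\sqrt t}dt\Big)+\frac Cn\to0 .$$
Markov's inequality concludes the proof. □

We finish the section with the three lemmas. Call a bounded function $\pi(f,z)$ *estimable* if, for every $\epsilon>0$, some bounded measurable statistic $Z(z;Y_1,\dots,Y_N)$ satisfies $\sup_{f,z}E_f|Z-\pi(f,z)|\le\epsilon$.

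Estimable functions form an algebra, which contains the means of bounded statistics. On our classes, the kernel estimator shows that it also contains $f(z)$ and $\int_If$.

**Lemma 1.** *If $\pi$ is estimable and $0<c\le\pi\le1-c$, then a coin of bias exactly $\pi(f,z)$ can be simulated from almost surely finitely many observations.*

PROOF. Put $\pi_0=\pi$. Given an estimable $\pi_j$ with values in $[0,1]$, choose a statistic $Z_j\in[0,1]$ with $|E_fZ_j-\pi_j|\le c2^{-j-2}$, and put $\pi_{j+1}=2\pi_j-E_fZ_j$.

Then $\pi_{j+1}$ is estimable and $|\pi_{j+1}-\pi_j|\le c2^{-j-2}$. All the $\pi_j$ thus stay in $[c/2,1-c/2]$, and $\pi=\sum_{j\ge0}2^{-j-1}E_fZ_j$. Draw $j$ with probability $2^{-j-1}$ and toss a coin of bias $Z_j$. □

**Lemma 2.** *For every $\eta>0$ there is a smooth even function $\chi$, with $1_{[-1,1]}\le\chi\le1_{[-2,2]}$, such that for large $U$, all $f_0\in\mathcal F$ and all $v\in\mathbb L_2(I)$,*
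$$\int\langle K(\cdot-y),v\rangle_0^2\,f_0^Y(y)\,dy\le\{\kappa(f_0)+\eta\}\,b^{-2}U^{2s}\|v\|_0^2 .$$

PROOF. Put $g=(f_0^Y)^{1/2}$. By duality, it suffices to prove that $\|bU^{-s}K*(gz)\|_0^2\le\kappa(f_0)+\eta$ for every unit vector $z\in\mathbb L_2(\mathbb R)$.

Take $\chi$ supported in $[-1-\xi,1+\xi]$. Let $\mu(t)=\chi(t)t^sb/b_0$ for $t\ge0$, and $\mu(-t)=\overline{\mu(t)}$. By (N1),
$$\sup_u|bU^{-s}\Phi^K(u)-\mu(u/U)|\to0.$$
The function $\mu$ is continuous and vanishes at 0. So there is a real Schwartz function $J$ with $\int J=0$ and $\sup|\Phi^J-\mu|\le\xi$. Replacing $bU^{-s}K$ by $J_U=UJ(U\cdot)$ changes the norm to be bounded by at most $C\xi$.

By Minkowski's inequality and the equicontinuity of the functions $g$,
$$\|J_U*(gz)-g\,(J_U*z)\|_2\le\int|J(t)|\,\|g(\cdot-t/U)-g\|_\infty\,dt\to0 .$$
Therefore
$$\int_I\frac{|J_U*(gz)|^2}{f_0}\le\kappa(f_0)\{(1+\xi)^s+\xi\}^2+o(1).$$
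The contribution of $\star$ is controlled by
$$\Big|\int_IJ_U*(gz)\Big|\le C\|\Phi^J(\cdot/U)\Phi^{1_I}\|_2,$$
which tends to 0 because $\Phi^J(0)=0$. Now take $\xi$ small. □

**Lemma 3.** *Let $W=G+\sum_i\zeta_i$ in $\mathbb R^d$. Suppose that the $\zeta_i$ are i.i.d. and centered with $|\zeta_i|\le C\lambda$, and that $G$ is an independent centered Gaussian vector with covariance at least $c\,\mathrm{Id}$. Suppose that $\|\operatorname{Cov}W-\sigma\,\mathrm{Id}\|\le C\lambda R$ for a fixed $\sigma>0$, and that $d\le R^2$, $R\to\infty$ and $\lambda R^3\to0$. Then, for every fixed $A$, the density of $W$ is $(1+o(1))\gamma_\sigma(w)$ uniformly on $|w|\le AR$.*

PROOF. We use Cramér's tilting method. Let $\Psi(z)=Ee^{z\cdot W}$ for $z\in\mathbb C^d$. When $|z|=O(R)$,
$$\log Ee^{z\cdot\zeta_1}=\tfrac12E(z\cdot\zeta_1)^2+O(\lambda|z|\,E|z\cdot\zeta_1|^2).$$
Summing over $i$ gives $\Psi(z)=\exp\{\sigma z\cdot z/2+O(\lambda R^3)\}$.

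With $t=w/\sigma$, the density at $w$ equals
$$(2\pi)^{-d}\int\Psi(t+iu)e^{-(t+iu)\cdot w}du.$$
On $|u|\le BR$, the integrand is $(1+o(1))\exp\{-|w|^2/(2\sigma)-\sigma|u|^2/2\}$.

Elsewhere, the Gaussian factor gives $|\Psi(t+iu)|\le\Psi(t)e^{-c|u|^2/2}$. The integrand then has modulus at most $2\exp\{-|w|^2/(2\sigma)-c|u|^2/2\}$. We may assume $c\le\sigma$, and for a large fixed $B$,
$$\int_{|u|>BR}e^{-c|u|^2/2}du\le C^de^{-cB^2R^2/4}=o\{(2\pi/\sigma)^{d/2}\}.\qquad\square$$

## 3. LOWER BOUNDS

Let $\mathcal F^\circ$ be the set of $f\in\mathcal F$ that satisfy both constraints in (1) strictly and have $\inf_x(1+x^2)f(x)>0$.

This set is not empty. Indeed, take a density satisfying the constraints strictly, and mix in a small amount of the band-limited density proportional to $\sin^2x/x^2+\sin^2(x-1)/(x-1)^2$. By convexity, $\mathcal F^\circ$ is dense in $\mathcal F$ for $\|\cdot\|_a$, and $\sup_{\mathcal F^\circ}\kappa=\kappa^*$.

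Throughout the section, $\psi\ne0$ is a real Schwartz function. Except in Theorem 5, its spectrum lies in some interval $[-B,B]$, and we put
$$h_u(x)=\psi(x)\cos(ux),\qquad \ell_u=(h_u*f^\varepsilon)/f^Y .$$
For $u>B$ and $f\in\mathcal F^\circ$, we have $\int h_u=0$, $|h_u|\le Cf$ and $\|h_u\|_a\le Ca(u+B)$. The map $\Lambda$ is now taken with $f_0=f$.

**Theorem 3.** *Take the supersmooth weight and assume (N2).*

1. *For all asymptotically exact samplers, all $f\in\mathcal F^\circ$ and all $\kappa_1<\kappa(f)$, we have $P_f(\tau_n\le\kappa_1M_n)\to0$.*
2. *If $\liminf N_n/M_n>\kappa^*$, then $\Delta(N_n,n)\to0$. If $\limsup N_n/M_n<\kappa^*$, then $\Delta(N_n,n)\to1$.*

PROOF. Fix $f\in\mathcal F^\circ$ and $0<\kappa_1<\kappa(f)$, and let $N=\lfloor\kappa_1M_n\rfloor$. We can choose $\psi$ such that
$$\sigma_Y^2:=\frac{\kappa_1}2\int\frac{\psi^2}{f^Y}<\frac12\int_I\frac{\psi^2}f=:\sigma_X^2 .$$
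To do so, start with a smooth bump in $I$ near a maximizer of $f^Y/f$. Then approximate it in $\mathbb L_2((1+x^2)dx)$ by a band-limited function.

Define $u$ by $2\alpha(u+B)^r=\log n-\sqrt{\log n}$. For fixed $J$ and $\theta\in\mathbb R^J$, put
$$u_j=u-j\sqrt u,\qquad f_\theta=f+n^{-1/2}\sum_{j\le J}\theta_jh_{u_j}.$$
Since $a(u+B)=o(\sqrt n)$, we have $f_\theta\in\mathcal F$ for large $n$.

Let $\mathcal L_\theta^X$ and $\mathcal L_\theta^Y$ be the likelihood ratios of $f_\theta$ to $f$, for $n$ censored clean observations and for $N$ noisy observations respectively. The scores $\Lambda h_{u_j}$ are bounded. By Lemma 4 below, the scores $u^s\ell_{u_j}$ are uniformly square integrable.

The Riemann–Lebesgue lemma gives their limiting variances and shows that distinct frequencies are asymptotically uncorrelated. Lindeberg's theorem and the expansion of the logarithm then give, under $f$ and jointly for finitely many $\theta$,
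$$\log\mathcal L_\theta^X\Rightarrow\sigma_X\,\theta\cdot G-\tfrac12\sigma_X^2|\theta|^2,\qquad \log\mathcal L_\theta^Y\Rightarrow\sigma_Y\,\theta\cdot G-\tfrac12\sigma_Y^2|\theta|^2,\tag{10}$$
where $G$ is standard Gaussian.

*Part 1.* Take $J=1$, $\theta=t$ and $\sigma_Y<\sigma_1<\sigma_2<\sigma_X$. Let $B_n=\{\mathcal L_t^X\le e^{-t^2\sigma_2^2/2}\}$. On $\{\tau_n\le N\}$, the output depends on the data only through $Y_1,\dots,Y_N$. A change of measure and asymptotic exactness at $f_t$ give
$$e^{-t^2\sigma_1^2/2}\big\{P_f(\tau_n\le N)-P_f(X^*\notin B_n)-P_f(\mathcal L_t^Y<e^{-t^2\sigma_1^2/2})\big\}\le P_{f_t}(X^*\in B_n)\le e^{-t^2\sigma_2^2/2}+o(1).$$
Let $n\to\infty$ and then $t\to\infty$. The two subtracted probabilities vanish, by (10) and asymptotic exactness at $f$. This proves part 1.

*Part 2.* The first assertion follows by truncating the sampler of Theorem 1. For the second, choose $f$ and $\kappa_1$ such that $\limsup N_n/M_n<\kappa_1<\kappa(f)$.

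Give $\theta$ the uniform prior on $\{-1,1\}^J$. Let $e(\sigma)=\Pr\{N(0,1)>\sigma\}$, and fix $e_0$ with $e(\sigma_X)<e_0<e(\sigma_Y)$. The loss is 1 if more than $e_0J$ signs are guessed wrongly, and 0 otherwise.

The parameter set is finite, so by (10) the two Bayes risks converge to those of the Gaussian experiments $N(\sigma\theta,\mathrm{Id})$, with $\sigma=\sigma_X$ and $\sigma=\sigma_Y$. In these experiments the signs are independent a posteriori, and it is optimal to guess each one by the sign of its observation. The Bayes risk is thus $\Pr\{\mathrm{Bin}(J,e(\sigma))>e_0J\}$.

The deficiency is at least the difference of the two Bayes risks. This difference tends to 1 as $J\to\infty$. □

REMARK 2. Convergence in probability in Theorem 1 cannot be replaced by convergence in mean. Under (N2), every exact sampler has $E_f\tau_n=\infty$ on $\mathcal F^\circ$. Indeed, apply Wald's information inequality to $f$ and $f+th_u$, and let $t\to0$. This gives $nE_f(\Lambda h_u)^2\le E_f\tau_n\cdot E_f\ell_u^2$. As $u\to\infty$, the left side has a positive limit while $E_f\ell_u^2\to0$.

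**Theorem 4.** *Take the Sobolev weight with $\beta>5/2$, assume (N2), and let $f\in\mathcal F^\circ$. Then $P_f(\tau_n\le N_n)\to0$ in each of the following cases:*

1. *the samplers are asymptotically exact and $N_n=o(n^{1+s/\beta})$;*
2. *the samplers are exact and $N_n=o(n^{1+2s/(2\beta-1)})$.*

PROOF. For case 1, choose $u=o(n^{1/(2\beta)})$, tending to infinity, with $N_n=o(nu^{2s})$. The proof of Theorem 3, part 1, then applies with $\sigma_Y=0$.

For case 2, let $U=\lfloor n^{1/(2\beta-1)}/\omega\rfloor$, $\epsilon=c_0U^{-\beta-1/2}$ and $t=\epsilon U\sqrt n$. If $\omega\to\infty$ slowly enough, then
$$t\to\infty,\qquad t^2N_n/(nU^{2s})\to0.$$
Put $u_j=2B(U+j)$ for $j\le U$, and $f_\theta=f+\epsilon\sum_j\theta_jh_{u_j}$ for $\theta\in\{-1,1\}^U$. The spectra of the $h_{u_j}$ do not overlap, and $\epsilon U\to0$. Hence $f_\theta\in\mathcal F$ when $c_0$ is small and $n$ is large.

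For every $\theta$ and every measurable set $A$, exactness gives
$$E_f[\mathcal L_\theta^Y;\ \tau_n\le N_n,\ X^*\in A]\le\int_A\mathcal L_\theta^X\,dP_f^n.$$
Partition the sample space according to the $\theta$ that minimizes $\mathcal L_\theta^X$. Summing over the parts,
$$E_f\big[\min_\theta\mathcal L_\theta^Y;\ \tau_n\le N_n\big]\le\int\min_\theta\mathcal L_\theta^X\,dP_f^n.\tag{11}$$

Consider the right side. With $Z_j=\sum_i\Lambda h_{u_j}(X_i^I)$,
$$\min_\theta\mathcal L_\theta^X\le\exp\Big(-\epsilon\sum_j|Z_j|\Big).$$
The summands of $Z_j$ are bounded and their variance is bounded below. By the Berry–Esseen theorem, $P_f(|Z_j|\le\sqrt{n/t})\to0$ uniformly in $j$. With probability tending to one, at least half of the $|Z_j|$ exceed $\sqrt{n/t}$, and then $\epsilon\sum_j|Z_j|\ge\sqrt t/2$. So the right side of (11) tends to 0.

For the left side, put
$$V_1=\epsilon\sum_j\Big|\sum_{i\le N_n}\ell_{u_j}(Y_i)\Big|,\qquad V_2=\epsilon^2U\sum_j\sum_{i\le N_n}\ell_{u_j}^2(Y_i).$$
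By Lemma 4, both $(E_fV_1)^2$ and $E_fV_2$ are at most $Ct^2N_n/(nU^{2s})\to0$.

On $\{V_2\le1/4\}$, the Cauchy–Schwarz inequality and the bound $\log(1+z)\ge z-z^2$ for $|z|\le1/2$ give $\min_\theta\log\mathcal L_\theta^Y\ge-V_1-V_2$. The left side of (11) is therefore at least $P_f(\tau_n\le N_n)-o(1)$. □

**Theorem 5.** *Assume (N3) and $r<2s$. Suppose that $\mathcal F_\nu$ contains a density $f$ with $\|f\|_a^2<L$ and $c_1<\inf f/H\le\sup f/H<c_2$. For complete observations on $\mathcal F_\nu$, we have $\Delta(N_n,n)\to0$ if and only if $N_n/D_n\to\infty$.*

PROOF. Sufficiency follows from Theorem 2. For necessity, we pass to a subsequence and assume $N=N_n\le C_0D_n$.

*The hypotheses.* Put $z_0=An^{1/(\nu-1)}$, where $A$ is a large constant, and define $U$ by $a(2U)=\sqrt n$. Choose $\psi$ with spectrum in $\{1\le|u|\le2\}$ and $\psi\ge1/2$ on some interval $[0,c_3]$.

Let $J_1,\dots,J_m$ be consecutive cells of length $c_3/U$, starting at $z_0$, with $m=\lfloor z_0U/c_3\rfloor$. Let $z_j$ be the left endpoint of $J_j$. For $\theta\in\{-1,0,1\}^m$, put
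$$h_j(x)=c_4H(z_0)\,\psi(U(x-z_j)),\qquad f_\theta=f+\sum_j\theta_jh_j .$$
We have $\int h_j=0$, $\sum_j|h_j|\le Cc_4H$ and $\sum_j\|h_j\|_a\le C\sqrt{U/n}$. Thus $f_\theta\in\mathcal F_\nu$ for large $n$, if $c_4$ is small. The choice of $c_4$ does not depend on $A$.

*The noisy data.* By (N3) and integration by parts,
$$|h_j*f^\varepsilon(y)|\le CH(z_0)U^{-s}(1+U|y-z_j|)^{-2\nu-1}.$$
Hence, for every $\theta$,
$$\{h_j*f^\varepsilon(y)/f_\theta^Y(y)\}^2\le\zeta_j(y):=CU^{-2s}(1+U|y-z_j|)^{-2\nu-2},$$
and $NE_\theta\zeta_j(Y)\le CC_0A^{-\nu}$.

Given $\epsilon>0$, choose $A$ so that this last bound is at most $\epsilon/4$. Let $\Omega$ be the event that $\sum_{i\le N}\zeta_j(Y_i)\le\epsilon$ for all $j$. Bernstein's inequality gives $P_\theta(\Omega^c)\le me^{-c\epsilon U^{2s}}$. This tends to 0, since $m$ is polynomial in $n$ and $2s>r$.

Take any sampler that reads $N$ observations. Let $\mu_j(\theta)$ be the probability that $\Omega$ occurs and that the first output point in $\bigcup_lJ_l$ exists and belongs to $J_j$.

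Let $\theta^-,\theta^0,\theta^+$ differ only in coordinate $j$, where they equal $-1,0,1$. On $\Omega$,
$$\prod_if_{\theta^+}^Y(Y_i)f_{\theta^-}^Y(Y_i)\ge(1-\epsilon)\prod_if_{\theta^0}^Y(Y_i)^2.$$
The Cauchy–Schwarz inequality then gives
$$\mu_j(\theta^+)\mu_j(\theta^-)\ge(1-\epsilon)\,\mu_j(\theta^0)^2.\tag{12}$$

*The clean data.* For a true sample, the probability that the first point in $\bigcup_lJ_l$ exists and belongs to $J_j$ is
$$q_j(\theta)=\frac{1-(1-p_\theta)^n}{p_\theta}\int_{J_j}f_\theta,\qquad p_\theta=\sum_l\int_{J_l}f_\theta\asymp\frac{A^{1-\nu}}n .$$
In particular, $q_j(\theta)\ge c_A/m$.

Changing one coordinate of $\theta$ changes $p_\theta$ by $o(1/n)$, so it multiplies the first factor by $1+o(1)$. Also $\int_{J_j}h_j\ge c\int_{J_j}f_{\theta^0}$, with $c>0$ independent of $A$. Taking $\epsilon=c^2/2$, we get
$$q_j(\theta^+)q_j(\theta^-)\le(1-2\epsilon+o(1))\,q_j(\theta^0)^2.\tag{13}$$

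By (12) and (13), $|\mu_j-q_j|\ge c'_A/m$ at one or more of the three points. Averaging over $\theta$ and summing over $j$, we find a $\theta$ with
$$\sum_j|\mu_j(\theta)-q_j(\theta)|\ge c'_A/3.$$
Since $P_\theta(\Omega^c)\to0$ uniformly, the total variation error stays bounded away from 0. □

**Lemma 4.** *Assume (N2) and let $f\in\mathcal F^\circ$. As $u\to\infty$,*
$$\int\Big\{u^s\ell_u(y)-\operatorname{Re}(b_0e^{iuy})\frac{\psi(y)}{f^Y(y)}\Big\}^2f^Y(y)\,dy\to0 .$$
*In particular, $u^{2s}E_f\ell_u^2\to\frac{b^2}2\int\psi^2/f^Y$.*

PROOF. We have $h_u*f^\varepsilon(y)=\operatorname{Re}\{e^{iuy}\psi_u(y)\}$, where $\Phi^{\psi_u}(v)=\Phi^\psi(v)\Phi^\varepsilon(u+v)$.

By (N1) and (N2), $u^s\Phi^{\psi_u}$ converges to $b_0\Phi^\psi$ uniformly on $[-B,B]$, together with its first derivative. By Plancherel's formula, $u^s\psi_u\to b_0\psi$ in $\mathbb L_2((1+y^2)dy)$.

The lower bound on $f$ implies $f^Y(y)\ge c/(1+y^2)$, which proves the first assertion. The second follows from the Riemann–Lebesgue lemma. □
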